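# Replicable Constrained MDPs: The Minimax Rate Is $(T/\rho)^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learning algorithm is *$\rho$-replicable* if two executions that share their internal randomness select the same strategies with probability at least $1-\rho$. In constrained bandits, this requirement is known to be compatible with $\sqrt T$ regret and constraint violation. We show that this stops being true as soon as the environment has two states. Consider communicating constrained Markov decision processes of bounded size and diameter, learned along a single trajectory. We prove that the best high-probability bound on regret and violation that a $\rho$-replicable algorithm can guarantee is $\widetilde\Theta(\min\{T,(T/\rho)^{2/3}\})$. Dropping either the constraints or replicability brings the rate back to $\sqrt T$. The lower bound holds even if two executions must agree only when they are in the same state at the same round, and the exponent $2/3$ persists when the model is known. The upper bound is attained by an optimistic algorithm that replicates its entire sequence of strategies.

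## 1 Introduction

An adaptive experiment is hard to audit if repeating it leads to different decisions. *Algorithmic replicability* (Impagliazzo et al., 2022) addresses this by asking that, once the random seed is fixed, fresh data lead to the same output with high probability. In online learning, the output is the whole sequence of decisions. Even this demand leaves the $\sqrt T$ regret rate of stochastic bandits unchanged (Esfandiari et al., 2023; Komiyama et al., 2024).

Bollini et al. (2026) brought *constraints* into this picture. They asked whether replicable algorithms can match non-replicable ones when budgets or safety requirements must be respected during learning, and they showed that in bandits they can. Their method combines optimism with epochs that end when a counter doubles.

The same template underlies learning in Markov decision processes (Jaksch et al., 2010), and the standard model of constrained sequential decisions is the *constrained MDP*, or CMDP (Altman, 1999). This raises the question: *is replicability still almost free in constrained learning when actions affect the state of the environment?* We answer it in the negative and determine the price.

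### 1.1 Original Contributions

The table gives the rates for $\max\{\text{regret},\text{violation}\}$ in communicating MDPs of bounded size and diameter.

| | No constraints | Constraints |
|---|---|---|
| Not replicable | $\widetilde{\mathcal O}(\sqrt T)$ (Jaksch et al., 2010) | $\widetilde{\mathcal O}(\sqrt T)$ (Proposition 3.1) |
| $\rho$-replicable | $\widetilde{\mathcal O}(\sqrt T/\rho)$ (Theorem 5.4) | $\widetilde\Theta(\min\{T,(T/\rho)^{2/3}\})$ **(Theorems 4.4 and 5.2)** |

Our main result is the bottom-right entry. The other entries show that the exponent changes only when the two requirements are imposed together.

The lower bound uses two states, two actions and one constraint, and the learner knows a strictly safe strategy with constant margin. The obstacle is new to this literature, because it is present even when there is nothing to learn. To meet a constraint accurately, a learner must compensate for the random fluctuations of its own trajectory, and these differ across executions. On a fully known instance, an algorithm with $\widetilde{\mathcal O}(\sqrt T)$ regret and violation succeeds twice without contradicting itself with probability only $\widetilde{\mathcal O}(T^{-1/8})$ (Theorem 4.3).

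We prove the lower bounds under a weak notion of replicability, in which a disagreement counts only if both executions are in the same state at the same round. A learner could then try to hide its corrections in states that the other execution rarely occupies. Our main technical step rules this out by a fooling-set argument.

The upper bound holds under the strong notion, in which entire strategies must coincide. The difficulty is that two executions follow different trajectories, so their counters differ and need not even concentrate. Our algorithm simulates resets without reacting to the trajectory, rounds its counters replicably, and plans optimistically. The leading term of its bound is polynomial in all parameters. There is also an additive burn-in that is exponential in the number of states, and we show that such a term is unavoidable (Proposition 5.6).

### 1.2 Related Works

The closest work is Bollini et al. (2026), which treats the one-state case. We take from it the definition of replicability in terms of strategies, and the idea of running optimism on replicable estimates over dynamic epochs. For unconstrained bandits, Deb and Banerjee (2026) determine the worst-case dependence of instance-dependent regret on the number of arms. Ahmadi et al. (2024) study distributions that change over time, whereas our environment is stationary.

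Replicable reinforcement learning has been studied with simulators or episodic resets, with the aim of replicating the final policy (Eaton et al., 2023; Karbasi et al., 2023; Hopkins et al., 2025). Comparing visit counts with random thresholds is an idea of Eaton et al. (2023). Randomized rounding is due to Impagliazzo et al. (2022), as is the method of proving lower bounds by fixing the seed and moving along a path of instances.

For weakly communicating CMDPs without replicability, Chen et al. (2022) obtain $\widetilde{\mathcal O}(T^{2/3})$ bounds efficiently and $\widetilde{\mathcal O}(\sqrt T)$ bounds inefficiently. See also Yu, Baek and Lee (2026) and Yu, Bae and Lee (2026). The $T^{2/3}$ rates in that literature are upper bounds for particular algorithms. We borrow from it the finite-horizon approximation, and from Efroni et al. (2020) the optimistic linear program.

Stationary or memoryless policies are known to be restrictive for objectives evaluated on one trajectory (Ross and Varadarajan, 1989; Cheung, 2019; Mutti et al., 2022). Our lower bound is a quantitative relative of those observations, but it applies to algorithms with unrestricted memory. We are not aware of earlier regret bounds, upper or lower, for replicable learning in CMDPs.

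## 2 Preliminaries

### 2.1 Constrained MDPs

A CMDP has a set $\mathcal S$ of $S$ states, $K\ge2$ actions, and $m\ge0$ constraints with known thresholds $\alpha_i\in[0,1]$. We write $\mathcal Z=\mathcal S\times[K]$ for the set of *pairs* and $Z=SK$.

The interaction starts from a fixed state $s_1$ and is never reset. At round $t\in[T]$, the learner uses its observations so far to select a *strategy* $x_t:\mathcal S\to\Delta_K$, and plays $a_t\sim x_t(s_t)$. It then observes a reward and $m$ costs in $[0,1]$, together with the next state. These are drawn afresh from a distribution that depends only on $z_t=(s_t,a_t)$. The mean reward $r(z)$, the mean costs $g_i(z)$ and the kernel $P(\cdot|z)$ are unknown.

The learner knows a bound $D\ge1$ on the *diameter*: for all $s,s'$, some policy leads from $s$ to $s'$ in at most $D$ expected steps.

Let $\mathcal Q(P)$ be the set of distributions $q$ on $\mathcal Z$ with $\sum_a q(s,a)=\sum_z q(z)P(s|z)$ for all $s$. The benchmark is
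$$\mathrm{OPT}=\max\{r^\top q:\ q\in\mathcal Q(P),\ g_i^\top q\le\alpha_i\ \ \forall i\in[m]\},$$
and we assume that this program is feasible. *Regret* and *violation* are measured along the trajectory, as in Chen et al. (2022):
$$R_T=\sum_{t\in[T]}\big(\mathrm{OPT}-r(z_t)\big),\qquad V_T=\max_{i\in[m]}\ \max\Big\{0,\sum_{t\in[T]}\big(g_i(z_t)-\alpha_i\big)\Big\}.$$
Costs must be allowed to cancel across rounds, since an optimal $q$ may put constant mass on states where every action exceeds a threshold. The notation $\widetilde{\mathcal O}$ hides factors polylogarithmic in $S,K,m,T,1/\delta$, where $\delta$ is the failure probability.

### 2.2 Replicability in Learning

An algorithm has a source of internal randomness $\xi$. It also uses $\xi$ to sample actions: $a_t$ is a fixed function of $x_t(s_t)$ and of a uniform variable that $\xi$ assigns to round $t$. By *two runs* we always mean two executions on the same instance, with the same $\xi$ and independent environments. We mark them by superscripts.

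**Definition 2.1.** An algorithm is *$\rho$-replicable* if, on every instance, two runs satisfy $(x^1_1,\dots,x^1_T)=(x^2_1,\dots,x^2_T)$ with probability at least $1-\rho$.

**Definition 2.2.** Two runs *conflict* at round $t$ if $s^1_t=s^2_t$ and $a^1_t\ne a^2_t$. An algorithm is *weakly $\rho$-replicable* if, on every instance, two runs have no conflict with probability at least $1-\rho$.

For $S=1$, these are the definitions of Bollini et al. (2026) and Esfandiari et al. (2023), respectively. The first implies the second. Both compare decisions round by round. We do not address notions that compare controllers with private memory; with unrestricted memory, every algorithm would be replicable.

#### 2.2.1 Replicable Confidence Intervals

Our algorithms use the parameters
$$\Gamma=SK(SK+m),\quad \iota=\lceil C_0\ln(\Gamma T/\delta)\rceil,\quad \eta=\frac{\rho}{600\,\Gamma\iota^2},\quad\beta=\frac{\iota}{\eta^2},$$
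where $C_0$ is a large universal constant.

The procedure `RepInt` performs randomized rounding on the square-root scale. It receives $n$ samples in $[0,1]$ with empirical mean $\hat\mu$. It cuts the real line into cells of length $\sqrt{\beta/n}$, with a uniform offset drawn from $\xi$. Let $I$ be the closed interval formed by the cell containing $\sqrt{\hat\mu}$ and its two neighbors. The output is $\{y\in[0,1]:\sqrt y\in I\}$.

Suppose the samples are i.i.d. with mean $\mu$. We call them *accurate* if $|\sqrt{\hat\mu}-\sqrt\mu|\le\sqrt{\iota/n}$. We call the offset *ambiguous* if a cell boundary lies within $\sqrt{\iota/n}$ of $\sqrt\mu$.

**Lemma 2.3.** *The samples are accurate with probability at least $1-2e^{-\iota}$, and the offset is ambiguous with probability at most $2\eta$. If the samples are accurate, the output contains $\mu$. If, in addition, the offset is not ambiguous, the output is the one obtained with $\mu$ in place of $\hat\mu$.*

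## 3 Warm-Up: Constraints Without Replicability

We first check that constraints alone are compatible with the $\sqrt T$ rate on the whole class. The $\sqrt T$ bound of Chen et al. (2022) depends on the bias spans of an optimal policy, which the diameter does not control. We therefore give a short proof of what we need in Appendix B, with no claim of priority.

**Proposition 3.1.** *There is a non-replicable algorithm such that, with probability at least $1-\delta$,*
$$\max\{R_T,V_T\}\le\widetilde{\mathcal O}\big(\mathrm{poly}(S,K,D)\sqrt T\big).$$

The algorithm gives each pair a quota of plays. When it finds itself in a state whose quotas are spent, it travels to another state. The round at which a quota runs out depends on the trajectory, so two runs treat the same state differently at the same round. The next section shows that every algorithm with a comparable guarantee must do so.

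## 4 The Price of Replicability in CMDPs

### 4.1 The Hard Instances

For $p\in(0,1/4]$ and $\theta\in[0,1/8]$, the instance $\mathcal M_{p,\theta}$ has states $\{0,1\}$, actions $\{0,1\}$, and $s_1=0$. It is driven by i.i.d. variables $\omega_t\in\{\varnothing,0,1\}$, whose three values have probabilities $1-p$, $p(\frac12-\theta)$ and $p(\frac12+\theta)$. We set
$$s_{t+1}=\begin{cases}a_t&\text{if }\omega_t=\varnothing,\\ \omega_t&\text{otherwise,}\end{cases}\qquad r(s,a)=\frac{s+\mathbb 1\{a=s\}}2,\qquad g(s,a)=s,\qquad\alpha=\frac12 .$$
Rewards and costs are deterministic. Round $t$ has a *shock* if $\omega_t\neq\varnothing$. The learner *stays* if $a_t=s_t$ and *moves* otherwise. The diameter is at most $2$, and always playing $0$ satisfies the constraint with margin at least $1/4$.

A run is *$R$-successful* if $\max\{R_T,V_T\}\le R$. To be successful, the learner must spend about half of the rounds in state $1$ while moving rarely.

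Let $\bar s_t$ be the trajectory of a learner that always stays, under the same shocks. Define
$$N=\sum_{t\in[T]}s_t,\qquad\bar N=\sum_{t\in[T]}\bar s_t,\qquad U=N-\bar N,\qquad\sigma=\sqrt{T/p}.$$
We call $U$ the *correction* applied by the run.

The quantity $\bar N$ fluctuates by about $\sigma$. The learner can suppress this fluctuation by undoing the shocks, at the price of about $pT$ moves. These two costs balance at $T^{2/3}$. The cheap alternative is to observe the fluctuation and cancel it at the end, which takes only about $p\sigma$ moves. We show that a replicable learner cannot do this, by any means.

### 4.2 Corrections Cannot Be Hidden

A *controller started at round $u$* consists of a state at round $u$ and a deterministic rule for choosing all later actions. For a controller $X$, we write $X_t(\omega)$ for its state at round $t$ under $\omega=(\omega_u,\omega_{u+1},\dots)$.

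**Lemma 4.1.** *Let $X,Y$ be controllers started at round $u<t$. Let $\kappa$ be the probability that $X(\omega)$ and $Y(\omega')$ conflict in $[u,t)$, for independent $\omega,\omega'$. Then*
$$|\mathbb E X_t-\mathbb E Y_t|\le(1-p)^{t-u}+\sqrt{8\kappa}.$$

The proof adapts the fooling-set method of communication complexity (Kushilevitz and Nisan, 1997). The square root leaves room for small biases that rarely cause a conflict, and these might add up over the horizon. The next lemma limits their total.

**Lemma 4.2.** *Let $T\ge4$, $\ell=2\ln T$, and $R\ge\max\{\ell,p\theta T\}$. Fix any algorithm and any value of $\xi$. For two runs on $\mathcal M_{p,\theta}$, the following holds with probability at least $1-18/T^2$: if both runs are $R$-successful and they have no conflict, then*
$$|U^1-U^2|\le b:=2000\,\ell^{3/2}\sqrt R/p .$$

Each move shifts $N$ by about $1/p$, and a successful run may make order $R$ moves. Lemma 4.2 says that only about $\sqrt R$ moves' worth of this effect can be specific to the run.

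### 4.3 Lower Bounds

**Theorem 4.3 (Known model).** *There is a universal constant $C$ with the following property. For all $T\ge4$ and $R\ge\sqrt T$ there is $p$ such that every algorithm, even one that knows the instance, satisfies on $\mathcal M_{p,0}$*
$$\mathbb P(\text{two runs are both $R$-successful and have no conflict})\le C\,\frac{(R\ln T)^{3/4}}{\sqrt T}.$$

When $\theta$ is unknown, the correction must also track $-\theta T$. Lemma 4.2 makes it an approximately replicable estimator of this quantity, and this yields the dependence on $\rho$.

**Theorem 4.4.** *There are universal constants $c_0,T_0>0$ with the following property. Let $T\ge T_0$ and $0<2\delta<\rho\le1/3$. Suppose that, on every instance $\mathcal M_{p,\theta}$, an algorithm is weakly $\rho$-replicable and guarantees $\max\{R_T,V_T\}\le R$ with probability at least $1-\delta$. Then*
$$R\ge c_0\min\Big\{\frac{(T/\rho)^{2/3}}{\ln T},\ \frac T{\ln^3T}\Big\}.$$

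The proofs are in Appendix C. As usual for minimax bounds, the hard instances depend on $T$ and $\rho$.

## 5 A Replicable Algorithm With the Optimal Rate

### 5.1 Algorithm

Algorithm 1, *Replicable Optimism with Approximate Resets* (`ROAR`), splits the trajectory into *episodes* of $L\in[T]$ rounds. In each episode it follows a *policy* $\pi$, meaning a sequence of $L$ strategies. It has three components.

**Resets.** The algorithm cannot wait for a given state before starting an episode, because the waiting time would differ across runs. Instead, it learns a strategy $x^{\mathrm{home}}$ that quickly reaches $s_1$, and plays it for a random number of rounds drawn from $\xi$. The resulting state almost follows a fixed, unknown distribution. We treat the first state of an episode as the outcome of a fictitious pair $\bot$, which is visited once per episode and carries no reward or cost. Let $\mathcal Z^+=\mathcal Z\cup\{\bot\}$.

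**Rounded counters.** Let $N(z)$ count the visits to $z$ inside episodes. Decisions use only a rounded counter $n(z)\le N(z)$, with values in
$$\mathcal N=\{0,n_0,2n_0,4n_0,\dots\},\qquad n_0=\lceil L\beta\rceil.$$
We write $\lfloor y\rfloor_{\mathcal N}$ for the largest element of $\mathcal N$ that does not exceed $y$.

**Optimism.** Applying `RepInt` to the first $n(z)$ in-episode observations of $z$ gives intervals for $r(z)$, each $g_i(z)$, and each $P(s|z)$. If $n(z)=0$, all these intervals are $[0,1]$. Let $\bar r$ be the upper endpoints for the rewards and $\underline g_i$ the lower endpoints for the costs. Let $\mathcal P(z)$ be the set of next-state distributions allowed by the intervals. The algorithm solves
$$\max\ \widetilde J(\bar r)\quad\text{s.t.}\quad\widetilde J(\underline g_i)\le L\alpha_i+D\quad\forall i\in[m].\tag{1}$$
The maximum is over policies $\pi$ and step-dependent kernels $\widetilde P_k(\cdot|z)\in\mathcal P(z)$, and $\widetilde J(f)$ is the expected sum of $f$ over an episode under $(\pi,\widetilde P)$. This is a linear program over occupancy measures (Efroni et al., 2020). When $m=0$, we solve it by backward induction.

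> **Algorithm 1** `ROAR` (stopped at round $T$)
>
> **Require:** $T$, $D$, $L$, $0<2\delta<\rho<1$, $\xi$
>
> 1. Set $n_1=\lceil36SD^2\beta\rceil$ and $\gamma=S\lceil(SKD)^S(2n_1+4\iota)\rceil$.
> 2. *Burn-in.* Play the uniform strategy for $\gamma$ rounds. Apply `RepInt` to the first $n_1$ transitions from each pair. Compute $x^{\mathrm{home}}$ from these intervals by Lemma A.2, with target $s_1$.
> 3. Set $N(z)=n(z)=0$ for all $z\in\mathcal Z^+$.
> 4. *New epoch.* Compute the intervals and a policy $\pi$ solving (1).
> 5. *Reset.* Play $x^{\mathrm{home}}$ for $\tau_1+\dots+\tau_\iota$ rounds, where the $\tau_j$ are fresh uniform draws from $\{1,\dots,\lceil8D\rceil\}$.
> 6. *Episode.* Play $\pi$ for $L$ rounds and update $N$.
> 7. *Checkpoint.* If the epoch so far has $1,2,4,8,\dots$ episodes, draw $u$ uniformly from $[1,2]$ and set $n(z)\leftarrow\max\{n(z),\lfloor N(z)/u\rfloor_{\mathcal N}\}$ for all $z$.
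> 8. If some $n(z)$ has just increased, go to Line 4. Otherwise, go to Line 5.

All draws come from independent parts of $\xi$. There is one variable $u_j$ for the $j$-th checkpoint, and one offset for each combination of pair, estimated quantity and sample size. The burn-in has its own offsets. Ties are broken by a fixed rule, and any ill-defined step returns a fixed default.

### 5.2 Guarantees

**Lemma 5.1.** *For every $L\in[T]$, `ROAR` executes at most $3SK\iota$ epochs and is $\rho$-replicable.*

Let $G=\Gamma\beta=\widetilde{\mathcal O}(\Gamma^3/\rho^2)$.

**Theorem 5.2.** *With $L=\min\{T,\lceil(DT/G)^{1/3}\rceil\}$, with probability at least $1-\delta$, `ROAR` satisfies*
$$\max\{R_T,V_T\}\le\widetilde{\mathcal O}\Big(SK(SK+m)\,(DT/\rho)^{2/3}\Big)+\gamma .$$

For fixed $S,K,m,D$ we have $\gamma=\widetilde{\mathcal O}(1/\rho^2)$. Since $\min\{T,1/\rho^2\}\le(T/\rho)^{2/3}$, Theorems 4.4 and 5.2 give our main result.

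**Corollary 5.3.** *Fix upper bounds $S,K,D\ge2$ and $m\ge1$ on the parameters of the CMDP, and let $0<2\delta<\rho\le1/3$. Under either Definition 2.1 or Definition 2.2, the smallest bound on $\max\{R_T,V_T\}$ that can be guaranteed with probability $1-\delta$ is*
$$\widetilde\Theta\big(\min\{T,(T/\rho)^{2/3}\}\big).$$

We do not claim that the dependence on $S,K,m,D$ in Theorem 5.2 is optimal.

Without constraints, the optimistic value functions have span at most $D$. The same algorithm can then afford longer episodes.

**Theorem 5.4.** *If $m=0$ and $L=\lceil\sqrt{T/G}\rceil$, then with probability at least $1-\delta$, `ROAR` satisfies*
$$R_T\le\widetilde{\mathcal O}\big(D(SK)^3\sqrt T/\rho\big)+\gamma.$$

Under Slater's condition, the violation can be removed altogether. Theorem 4.4 shows that the resulting rate in $T$ and $\rho$ is again optimal.

**Corollary 5.5.** *Suppose that some $q^\diamond\in\mathcal Q(P)$ has $g_i^\top q^\diamond\le\alpha_i-\lambda$ for all $i$, and that the bound $B$ of Theorem 5.2 is at most $\lambda T$. Then `ROAR` with thresholds $\alpha_i-B/T$ has $V_T=0$ and $R_T\le2B/\lambda$ with probability at least $1-\delta$.*

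Finally, under Definition 2.1 an exponential burn-in cannot be avoided.

**Proposition 5.6.** *Let $S=2n+2$ with $n\geq1$, $0<2\delta<\rho\le1/4$, and $T\le K^n/8$. For every $\rho$-replicable algorithm, there is an unconstrained instance with diameter at most $2S$ on which $R_T=T$ with probability greater than $\delta$.*

The proofs are in Appendix D.

## A Additional Notation and Tools

We write $\mathrm{TV}$ for total variation distance and $\mathrm H^2(P,P')=\sum_s(\sqrt{P(s)}-\sqrt{P'(s)})^2$. Recall that $\mathrm{TV}\le\mathrm H$ and $\mathrm H^2\le\mathrm{KL}$. When analyzing algorithms, we view the successive observations of each pair as entries of an i.i.d. table drawn in advance. Symbols introduced in one appendix are local to it.

**Proof of Lemma 2.3.** Theorem 1 of Hoeffding (1963) gives $\mathbb P(n\,\mathrm{kl}(\hat\mu,\mu)>\iota)\le2e^{-\iota}$, where $\mathrm{kl}$ is the Bernoulli divergence. Moreover, $\mathrm{kl}(\hat\mu,\mu)\ge(\sqrt{\hat\mu}-\sqrt\mu)^2$. The offset is ambiguous with probability at most $2\sqrt{\iota/\beta}=2\eta$. The last two claims follow from the construction. ∎

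**Lemma A.1.** *Let $(Y_j)$ be adapted to a filtration, with $|Y_j|\le1$, conditional means $\mu_j$ and conditional second moments $v_j$. Fix $\lambda\in(0,1]$ and $\ell>0$. With probability at least $1-2e^{-\ell}$, for all $n$,*
$$\Big|\sum_{j\le n}(Y_j-\mu_j)\Big|\le\lambda\sum_{j\le n}v_j+\frac\ell\lambda .$$
*If $Y_j\in[0,1]$, then $v_j\le\mu_j$, and $\lambda=1/2$ gives $\sum_{j\le n}\mu_j\le2\sum_{j\le n}Y_j+4\ell$.*

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, the two processes $\exp(\pm\lambda\sum(Y_j-\mu_j)-\lambda^2\sum v_j)$ are supermartingales. Apply Ville's maximal inequality. ∎

**Lemma A.2.** *Fix a target state and closed sets of distributions $\mathcal P(z)\ni P(\cdot|z)$. These determine a function $h:\mathcal S\to[0,D]$ and a deterministic strategy $x$ such that*
$$P(\cdot|s,x(s))^\top h\le h(s)-\tfrac12$$
*at every non-target state $s$ for which $\mathcal P(s,x(s))$ has TV-diameter at most $1/(2D)$.*

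*Proof.* Start from $h=0$, keep $h=0$ at the target, and elsewhere iterate
$$h(s)\leftarrow1+\min_a\min_{\widetilde P\in\mathcal P(s,a)}\widetilde P^\top h.$$
The iterates are nondecreasing and never exceed the optimal expected hitting times. They therefore converge to a fixed point with values in $[0,D]$. If $x(s)$ and $\widetilde P$ attain the minimum at the fixed point, then
$$P(\cdot|s,x(s))^\top h\le\widetilde P^\top h+\frac D{2D}=h(s)-\frac12.\qquad∎$$

## B Proofs Omitted from Section 3

**Proof of Proposition 3.1.** We may assume $T\ge Z$. Each round is either a *quota play* or part of a *trip*, and the two kinds of round use separate tables.

By Hoeffding's inequality and a union bound, the following holds with probability at least $1-\delta/2$. For any $k$ consecutive entries among the first $2T$ of any table, the empirical reward, costs and next-state distribution (in TV) are within $\sqrt{S\iota/k}$ of the truth. We work on this event.

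*Epochs.* At the start of an epoch, let $N(z)$ count the past quota plays of $z$, and put $\varepsilon(z)=\sqrt{S\iota/\max\{1,N(z)\}}$. Choose a kernel $\widetilde P$ within TV distance $\varepsilon$ of the empirical one, and $q\in\mathcal Q(\widetilde P)$, so as to maximize $(\hat r+\varepsilon)^\top q$ subject to $(\hat g_i-\varepsilon)^\top q\le\alpha_i$. The value is at least $\mathrm{OPT}$.

Let $y$ be the largest real number, not exceeding the number of remaining rounds, such that $yq(z)\le\max\{1,N(z)\}$ for all $z$. Give $z$ the quota $k(z)=\lceil yq(z)\rceil$. While the current state has an action with unused quota, play that action. Otherwise, make a trip to the lowest-indexed state with unused quota. The epoch ends when all quotas are used.

Every epoch but the last doubles some $N(z)$ or makes it positive, so there are $\mathcal O(Z\iota)$ epochs. Put $\Psi=Z+\sqrt{2SZT\iota}$. Since $k(z)\le\max\{1,N(z)\}$ and $\sum_zk(z)\le2T$,
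$$\sum_zk(z)\varepsilon(z)\le\sum_z\sqrt{S\iota k(z)}\le\Psi-Z.$$
Optimism then gives, in each epoch,
$$\sum_zk(z)(\mathrm{OPT}-r(z))\le2\Psi,\qquad\sum_zk(z)(g_i(z)-\alpha_i)\le2\Psi.\tag{2}$$

*Number of trips.* Consider the start of the $j$-th trip of an epoch toward a state $s$. Let $\mathcal X$ be the set of states with no quota left, so $s\notin\mathcal X$. The quota plays made so far in the epoch form maximal consecutive stretches. All of these end in $\mathcal X$, and at least $j-1$ of them start at $s$. Hence the quota plays that lead to a state of $\mathcal X$ outnumber those made from a state of $\mathcal X$ by at least $j-1$.

The former number at most $\sum_z\big(k(z)P(\mathcal X|z)+\sqrt{S\iota k(z)}\big)$. The latter number at least $y\,q(\mathcal X\times[K])=\sum_zyq(z)\widetilde P(\mathcal X|z)$. Therefore $j-1\le3\Psi$, and the total number of trips is $M=\mathcal O(SZ\iota\Psi)$.

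*Length of the trips.* A pair becomes *known* after $n_2=\lceil16SD^2\iota\rceil$ plays during trips. Its set $\mathcal P(z)$ is then the TV ball of radius $1/(4D)$ around the empirical distribution of those plays. Until then it is the whole simplex.

Trips follow the strategy of Lemma A.2, recomputed whenever a pair becomes known. The $\tau$ rounds spent on trips split into at most $M+Z$ stretches with a fixed $h$, and $h$ drops by at most $D$ over each stretch. The conditional expected drop is at least $1/2$ in a round that plays a known pair. It is at least $-D$ in the other rounds, of which there are at most $Zn_2$. By Azuma's inequality, with probability at least $1-\delta/2$,
$$\tfrac12(\tau-Zn_2)-DZn_2\le D(M+Z)+D\sqrt{2T\iota}.$$
Thus $\tau=\widetilde{\mathcal O}(\mathrm{poly}(S,K,D)\sqrt T)$.

By the cap on $y$, the last epoch leaves at most $Z+\tau$ quota unused. Summing (2) over the epochs gives $\max\{R_T,V_T\}\le\mathcal O(Z\iota\Psi)+Z+2\tau$. ∎

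## C Proofs Omitted from Section 4

**Lemma C.1.** *If $p\theta T\le R$, an $R$-successful run on $\mathcal M_{p,\theta}$ makes at most $5R$ moves and has $|N-T/2|\le4R$.*

*Proof.* Consider staying in state $0$, and moving from state $1$ with probability $2p\theta/(1-p)$. The uniform distribution on states is stationary for this strategy, so
$$\mathrm{OPT}\ge\frac34-\frac{p\theta}{2(1-p)}\ge\frac34-p\theta.$$
A run with $M$ moves collects reward $(N+T-M)/2$. Thus $R_T\le R$ gives $T/2-N+M\le4R$, while $V_T\le R$ gives $N-T/2\le R$. Both claims follow. ∎

**Proof of Lemma 4.1.** By symmetry, it suffices to bound $\mathbb EX_t-\mathbb EY_t$. This is at most the probability that $X_t(\omega)=1$ and $Y_t(\omega)=0$, with the *same* $\omega$.

If $\omega$ has a shock in $[u,t)$, then $X(\omega)$ and $Y(\omega)$ meet at the next round. For $s\in\{0,1\}$, let $A_s$ be the set of $\omega$ such that $X_t(\omega)=1$, $Y_t(\omega)=0$, and the two trajectories meet in $[u,t)$, with the last meeting at state $s$. Then
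$$\mathbb EX_t-\mathbb EY_t\le(1-p)^{t-u}+\mathbb P(A_0)+\mathbb P(A_1).$$

We claim that for all $\omega,\omega'\in A_s$, there is a conflict in $[u,t)$ between $X(\omega)$ and $Y(\omega')$, or between $X(\omega')$ and $Y(\omega)$. The claim gives $\mathbb P(A_s)^2\le2\kappa$, which proves the lemma.

Suppose that there is no such conflict. Call round $v$ *aligned* if
$$X_v(\omega)=X_v(\omega')\ne Y_v(\omega)=Y_v(\omega').$$
Round $t$ is aligned. Assume that rounds $v+1,\dots,t$ are aligned, where $v\ge u$. Neither $\omega$ nor $\omega'$ has a shock at $v$, since a shock would bring $X$ and $Y$ together. So, in all four trajectories, the action at round $v$ equals the state at round $v+1$.

In particular, $X(\omega)$ and $Y(\omega')$ take different actions at round $v$. They do not conflict, so $X_v(\omega)\ne Y_v(\omega')$. Likewise $X_v(\omega')\ne Y_v(\omega)$.

Suppose that $X_v(\omega)\ne X_v(\omega')$. Since there are only two states, this forces $Y_v(\omega)=X_v(\omega)$ and $Y_v(\omega')=X_v(\omega')$. Round $v$ is then the last meeting for both $\omega$ and $\omega'$, at different states. This contradicts $\omega,\omega'\in A_s$.

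Hence $X_v(\omega)=X_v(\omega')$, and round $v$ is aligned. By induction, every round of $[u,t]$ is aligned. This contradicts the existence of a meeting. ∎

**Proof of Lemma 4.2.** Let $L=\lceil\ell/p\rceil$, so that $(1-p)^L\le T^{-2}$. Define blocks $I_j=\{(j-1)L+1,\dots,jL\}$. For $3\le j\le\lfloor T/L\rfloor$, define the window $W_j=I_{j-2}\cup I_{j-1}\cup I_j$ and
$$F_j=\frac1{2L}\sum_{t\in I_j}\big[(s^1_t-\bar s^1_t)-(s^2_t-\bar s^2_t)\big]\in[-1,1].$$

Let $\mathbb E_j$ denote expectation given the variables $\omega_t$ of both runs at all rounds before $W_j$. Under this conditioning, the two runs are controllers driven by independent shocks. Define the following conditional probabilities:

- $\kappa_j$, that there is a conflict in $W_j$;
- $\chi_j$, that some run moves in $W_j$;
- $\chi_j^k\le\chi_j$, that run $k$ moves in $I_{j-1}\cup I_j$.

If run $k$ has a shock and no move in $[t-L,t)$, then $s^k_t=\bar s^k_t$. Therefore
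$$\mathbb E_jF_j^2\le\mathbb E_j|F_j|\le\tfrac12(\chi_j^1+\chi_j^2)+T^{-2}\le\chi_j+T^{-2}.\tag{3}$$

*Step 1: the bias of one block.* We show that
$$|\mathbb E_jF_j|\le4\kappa_j+5\sqrt{\kappa_j\chi_j}+T^{-2}.\tag{4}$$

Suppose first that $\chi_j\le1/10$. Fix a round $v\in I_{j-1}\cup I_j$ and a state $s$. With conditional probability at least $\frac38(1-T^{-2})$, run 2 has a shock in $W_j$ before round $v$, and the last such shock equals $s$. If run 2 also makes no move in $W_j$, then it is in state $s$ at round $v$ and stays there. This has conditional probability at least
$$\tfrac38(1-T^{-2})-\tfrac1{10}\ge\tfrac14.$$
Apply this to the round and state of the first move of run 1 in $I_{j-1}\cup I_j$. Conditional independence gives $\kappa_j\ge\chi^1_j/4$. Symmetrically, $\kappa_j\ge\chi_j^2/4$. Now (3) gives (4).

Suppose instead that $\chi_j>1/10$. For $t\in I_j$, Lemma 4.1 gives $|\mathbb E_j[s^1_t-s^2_t]|\le T^{-2}+\sqrt{8\kappa_j}$. Also $|\mathbb E_j[\bar s^1_t-\bar s^2_t]|\le T^{-2}$. Hence
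$$|\mathbb E_jF_j|\le\sqrt{2\kappa_j}+T^{-2}\le5\sqrt{\kappa_j\chi_j}+T^{-2}.$$

*Step 2: summing over blocks.* Fix a residue class of $j$ modulo 3. Its windows are disjoint and consecutive, so variables determined by the end of $W_j$ form an adapted sequence. Put $B=10R$. We apply Lemma A.1 to three sequences:

- the indicators of a conflict in $W_j$, with $\lambda=1/2$;
- the indicators of a move in $W_j$, with $\lambda=1/2$;
- the variables $F_j$, with $\lambda=\sqrt{\ell/B}$.

Over the three classes, the total failure probability is at most $18/T^2$. Assume that none of these bounds fails, that both runs are $R$-successful, and that they have no conflict. By Lemma C.1, they make at most $B$ moves in total. In each class,
$$\sum_j\kappa_j\le4\ell,\qquad\sum_j\chi_j\le2B+4\ell\le6B,\qquad\sum_j\mathbb E_jF_j^2\le7B.$$
By (4) and the Cauchy–Schwarz inequality,
$$\Big|\sum_jF_j\Big|\le\big(16\ell+5\sqrt{24B\ell}+1\big)+8\sqrt{B\ell}\le50\sqrt{B\ell}.$$
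At most $3L$ rounds lie outside the blocks $I_3,\dots,I_{\lfloor T/L\rfloor}$, and each contributes at most $2$. Using $L\le2\ell/p$,
$$|U^1-U^2|\le300L\sqrt{B\ell}+6L\le2000\,\ell^{3/2}\sqrt R/p.\qquad∎$$

**Lemma C.2.** *The following hold.*

1. *If $pT\ge1$, then $|\bar N-(\frac12+\theta)T|\le2\sigma$ with probability at least $1/2$.*
2. *The laws of $(\omega_1,\dots,\omega_T)$ under $\theta$ and $\theta'$ are within TV distance $2\sqrt{pT}\,|\theta-\theta'|$.*
3. *If $\theta=0$, any interval of length $w\ge1/p$ contains $\bar N$ with probability $\mathcal O(w/\sigma)$.*

*Proof.* (1) We have $\mathbb E\bar s_t=(\frac12+\theta)(1-(1-p)^{t-1})$ and $\mathrm{Cov}(\bar s_t,\bar s_{t+k})\le(1-p)^k/4$. So $\mathbb E\bar N$ is within $1/p\le\sigma$ of $(\frac12+\theta)T$, and $\mathrm{Var}\,\bar N\le\sigma^2/2$. Apply Chebyshev's inequality.

(2) The KL divergence equals $pT\,\mathrm{kl}(\frac12+\theta,\frac12+\theta')\le5pT(\theta-\theta')^2$. Apply Pinsker's inequality.

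(3) Since $w/\sigma\ge1/\sqrt{pT}$, we may assume that $pT$ exceeds a large constant. Let $d=\lceil1/p\rceil$, and take $\lfloor T/(2d)\rfloor$ disjoint segments of $2d$ rounds. Call a segment *good* if its first half contains a shock and its second half contains none. Segments are good independently, with probability bounded below by a universal constant. By Chebyshev's inequality, there are $n=\Omega(pT)$ good segments except with probability $\mathcal O(1/(pT))$.

Given the shock times, $\bar N$ is a weighted sum of independent fair bits, and each good segment supplies a distinct weight of size at least $d$. The theorem of Erdős (1945) states that a sum with $n$ such weights falls in any given half-open interval of length $d$ with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$. An interval of length $w$ is covered by at most $2pw$ such intervals. The total probability is
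$$\mathcal O\Big(\frac{pw}{\sqrt{pT}}+\frac1{pT}\Big)=\mathcal O(w/\sigma).\qquad∎$$

**Proof of Theorem 4.3.** By enlarging $C$, we may assume that $T$ is large enough that $R\ge16\ell^3$, where $\ell=2\ln T$. Take $p=\ell^{3/2}/\sqrt R\le1/4$, so that $b=2000R$.

Suppose that both runs are $R$-successful and have no conflict. By Lemmas C.1 and 4.2, outside an event of probability $18/T^2$,
$$|\bar N^1-\bar N^2|\le|N^1-N^2|+|U^1-U^2|\le2008R.$$
The variables $\bar N^1,\bar N^2$ are independent. By Lemma C.2(3), the last event has probability $\mathcal O(R/\sigma)=\mathcal O((R\ell)^{3/4}/\sqrt T)$. ∎

**Proof of Theorem 4.4.** Let $\ell=2\ln T$, let $c>0$ be a small universal constant, and let $T_0$ be large in terms of $c$. Put $\rho_{\min}=\ell^3/\sqrt{c^3T}$. We show that the guarantee
$$R=c\,(T/\rho)^{2/3}/\ell$$
is unattainable when $\rho\ge\rho_{\min}$. This suffices: a smaller $\rho$ can be replaced by $\rho_{\min}$, for which $R=c^2T/\ell^3$. Note that $R\ge\sqrt T\ge\ell$.

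Assume that the guarantee holds. If $\rho\ge10^{-4}$, Theorem 4.3 gives
$$\tfrac13\le1-\rho-2\delta\le100\,Cc^{3/4},$$
which is false for small $c$.

Now let $\rho<10^{-4}$, and choose $p=\ell^2(\rho^2T)^{-1/3}\le c$. Then $pT\ge1$ and
$$\sigma=T^{2/3}\rho^{1/3}/\ell,\qquad R=c\,\sigma/\rho,\qquad b=2000\sqrt c\,\sigma .$$
Let $k=\lfloor1/(100\rho)\rfloor$ and $\theta_j=j\sigma/(4T)$ for $0\le j\le k$. Since $\theta_jT\le\sigma/(400\rho)$, we have $\theta_j\le1/8$ and $p\theta_jT\le R$.

By Lemma 4.2, two runs on $\mathcal M_{p,\theta_j}$ are both $R$-successful and satisfy $|U^1-U^2|\le b$, except with probability $\rho+2\delta+18/T^2\le3\rho$. Since $3\rho(k+1)\le1/10$, some value of $\xi$ makes the conditional failure probability at most $1/10$ for every $j$.

Fix this value. The correction $U$ is now a function of $(\omega_1,\dots,\omega_T)$ alone, and it is the same function for all $j$. By fixing the outcome of the second run, we obtain numbers $u_j$ such that
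$$\mathbb P_{\theta_j}\big(\text{the run is $R$-successful and }|U-u_j|\le b\big)\ge9/10.\tag{5}$$

By Lemma C.2(2), the laws under $\theta_j$ and $\theta_{j+1}$ are within TV distance $1/2$. So the events $|U-u_j|\le b$ and $|U-u_{j+1}|\le b$ intersect, and $|u_j-u_{j+1}|\le2b$.

The event in (5) also intersects the event of Lemma C.2(1). Together with Lemma C.1 and $U=N-\bar N$, this gives $|u_j+\theta_jT|\le b+4R+2\sigma$. Comparing $j=0$ with $j=k$,
$$k\sigma/4=\theta_kT\le2kb+2(b+4R+2\sigma).$$
Divide by $k\sigma$, and use $k\ge100$ and $k\rho\ge1/200$. We obtain
$$\tfrac14\le8000\sqrt c+1600c+\tfrac1{25},$$
which is false for small $c$. ∎

## D Proofs Omitted from Section 5

The analysis of `ROAR` uses $\mathrm{poly}(\Gamma,T)$ concentration and coupling events, each failing with probability $\mathcal O(2^{-\iota})$. We choose $C_0$ so that their total failure probability is at most $\delta/4$ per run. Ambiguous roundings are counted separately.

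### D.1 Reduction to Episodes

**Lemma D.1.** *Except with probability $\mathcal O(\Gamma e^{-\iota})$, the burn-in visits every pair at least $n_1$ times, its samples are accurate, and $x^{\mathrm{home}}$ reaches $s_1$ from every state in at most $2D$ expected steps.*

*Proof.* Draw an edge $s\to s'$ if $P(s'|s,a)\ge1/(SD)$ for some $a$. This graph is strongly connected. Otherwise, some nonempty proper subset of states would be left with probability less than $1/D$ per step under every action, contradicting the diameter bound.

Hence each block of $S$ rounds visits any given pair with conditional probability at least $(SKD)^{-S}$. Lemma A.1 and the choice of $\gamma$ give $n_1$ visits, and Lemma 2.3 gives accuracy.

Any two distributions allowed by the intervals satisfy $\mathrm H^2\le9S\beta/n_1\le1/(4D^2)$. Lemma A.2 therefore applies at every non-target state, and optional stopping bounds the expected hitting time by $2D$. ∎

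**Lemma D.2.** *If $x^{\mathrm{home}}$ is as in Lemma D.1, there is a distribution $\nu$, determined by $x^{\mathrm{home}}$ and $P$, such that a reset started from any state ends within TV distance $2^{-\iota}$ of $\nu$.*

*Proof.* Let $Q$ be the transition matrix of $x^{\mathrm{home}}$, let $M=\lceil8D\rceil$, and put $\bar Q=\frac1M\sum_{k=1}^MQ^k$. A reset has transition matrix $\bar Q^\iota$.

Along a trajectory from $s$, count the visits to a given set in the first $M$ steps, and in the $M$ steps after hitting $s_1$. The two counts differ by at most the hitting time. Thus $\mathrm{TV}(\bar Q(s,\cdot),\bar Q(s_1,\cdot))\le2D/M\le1/4$. Any two rows of $\bar Q$ are then within distance $1/2$, so $\bar Q$ contracts TV distance by a factor of $1/2$. Take $\nu=\bar Q^\iota(s_1,\cdot)$. ∎

Let $E=\lceil T/L\rceil$, so that $EL\le2T$. For the analysis, let the algorithm continue past round $T$ until it completes $E$ episodes. Call the $u_j$ and the offsets used after the burn-in the *rounding variables*.

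Condition on a burn-in satisfying Lemma D.1. In the *episodic model*, every episode starts from an independent draw of $P(\cdot|\bot):=\nu$. The policies of `ROAR` depend only on the rounding variables and on past episodes. By Lemma D.2, the joint law of the rounding variables and the $E$ episodes of one run is within TV distance $E2^{-\iota}$ of their law in the episodic model. We may therefore bound the probabilities of single-run events in that model.

Write $J^\pi(f)$ for the expected sum of $f$ over an episode under $\pi$ and the true kernel.

**Lemma D.3.** *Some policy $\pi^\star$ has $J^{\pi^\star}(r)\ge L\,\mathrm{OPT}-D$ and $J^{\pi^\star}(g_i)\le L\alpha_i+D$ for all $i$.*

*Proof.* Let $q^\star$ attain $\mathrm{OPT}$. Draw a state from its marginal, travel there in at most $D$ expected steps, and then choose actions in proportion to $q^\star$. From the arrival onward, the pairs form a stationary process with marginal $q^\star$.

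For $f:\mathcal Z\to[0,1]$, the sums of $f$ over the first $L$ rounds and over the $L$ rounds from the arrival differ by at most the travel time. So the first sum has expectation within $D$ of $Lf^\top q^\star$.

Finally, let $\pi^\star$ play, at each step, the conditional law of the action given the state under this procedure. By induction on the step, it has the same state-action marginals (Derman and Strauch, 1966). ∎

Let $\pi_e$ and $n_e(\cdot)$ be the policy and rounded counters in force during episode $e$. Let $w_e(z)$ be the expected number of visits to $z$ under $\pi_e$, and put $W_e=\sum_{e'\le e}w_{e'}$. Let $N_e(z)$ be the actual count after episode $e$.

The *clean event* $\mathcal E$ is the event that all samples passed to `RepInt` are accurate and that
$$|N_e(z)-W_e(z)|\le\eta\,(W_e(z)+n_0)\qquad\forall e\le E,\ z\in\mathcal Z^+.\tag{6}$$
Accuracy follows from Lemma 2.3. Inequality (6) follows from Lemma A.1 with $\lambda=\eta$ and $\ell=\iota$, applied to the per-episode counts divided by $L$.

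### D.2 Replicability

**Proof of Lemma 5.1.** Rounded counters never exceed $2T$, so each increases at most $\iota$ times. There are therefore at most $1+(Z+1)\iota\le3Z\iota$ epochs, and at most $3Z\iota^2$ checkpoints.

Some burn-in offset is ambiguous with probability at most $2ZS\eta\le\rho/4$. If none is, and both burn-ins satisfy Lemma D.1, the two runs compute the same $x^{\mathrm{home}}$. They then share the same episodic model. Condition on such a pair of burn-ins.

Define the *canonical execution* by running the algorithm with true means in place of empirical means, and with $W_e$ in place of $N_e$. Its policies depend only on the episodic model and the rounding variables. The bounds on epochs and checkpoints hold for it too.

Let $W$ be the canonical value of $W_e(z)$ at the $j$-th checkpoint. This value is independent of $u_j$. Call $(j,z)$ *ambiguous* if
$$|u_jn-W|\le\eta(W+n_0)\quad\text{for some positive }n\in\mathcal N.$$
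This inequality forces $W/5\le n\le3W$, which leaves at most four values of $n$. For each of them, it confines $u_j$ to an interval of length at most $12\eta$. So $(j,z)$ is ambiguous with probability at most $48\eta$.

There are at most $2Z(S+m+1)\iota\le2\Gamma\iota$ offsets. The probability that any checkpoint or offset is ambiguous is therefore at most
$$3Z\iota^2\cdot2Z\cdot48\eta+2\Gamma\iota\cdot2\eta\le292\,\Gamma\iota^2\eta\le\rho/2 .$$

Suppose that nothing is ambiguous and that a run satisfies $\mathcal E$. We show by induction over checkpoints that it uses the canonical policies. If it has done so up to a checkpoint, its $W_e$ is the canonical one. By (6), $N_e(z)/u_j$ and $W_e(z)/u_j$ round to the same element of $\mathcal N$. By Lemma 2.3, the intervals are canonical as well, and hence so is the next policy.

The two runs share the lengths of all resets, so equal policies give equal strategies at every round. A union bound, which needs no independence between the runs, bounds the probability of disagreement by $\rho/4+\rho/2+2\cdot\delta/4\le\rho$. ∎

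### D.3 Regret and Violation

Call $z$ *known* in episode $e$ if $n_e(z)>0$, and put $\zeta_e(z)=3\sqrt{\beta/n_e(z)}$. For a known pair, every interval has length at most $2\zeta_e(z)$, and any two members of $\mathcal P(z)$ satisfy $\mathrm H^2\le S\zeta_e(z)^2$. Define
$$\phi_e=\sum_{z\text{ unknown}}w_e(z),\qquad\psi_e=\sum_{z\text{ known}}w_e(z)\zeta_e(z)^2 .$$

**Lemma D.4.** *On $\mathcal E$, we have $\sum_e\phi_e=\mathcal O(GL)$ and $S\sum_e\psi_e=\mathcal O(G\iota)$. The same holds if $w_e$ is replaced by the actual counts $N_e-N_{e-1}$.*

*Proof.* Fix $z$ and omit it from the notation. Let $e$ be an episode, and let the last checkpoint before it follow episode $c$, with $c=0$ if there is none. The update rule gives $N_c\le4n_e+2n_0$. By (6), $W_c\le2N_c+n_0\le8n_e+5n_0$.

If $e$ opens an epoch, then $e=c+1$ and $W_e\le W_c+L$. Otherwise, episodes $c+1,\dots,e$ use the same policy as the earlier episodes of their epoch, and are no more numerous. In that case $W_e\le2W_c$. In both cases $W_e\le16(n_e+n_0)$, and (6) gives
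$$\max\{W_e,N_e\}\le25(n_e+n_0).$$

So the pair receives at most $25n_0$ visits, expected or actual, while it is unknown. It receives at most $50n$ visits while its rounded counter equals $n>0$, and these contribute at most $450\beta$ to $\sum_e\psi_e$. Sum over the at most $\iota$ values of $n$ and the $Z+1$ pairs, using $SZ\le\Gamma$. ∎

Adding up transition errors step by step would lose a factor of $\sqrt L$, and with it the optimal rate. We use instead a chain rule for the Hellinger distance. Inequalities of this kind are known (see, e.g., Foster et al., 2021), and we include a proof.

**Lemma D.5.** *Let $\mathbb P$ and $\mathbb P'$ be the laws of an episode under the same policy, with kernels $P$ and $(P'_k)$. Let $z_0=\bot,z_1,\dots,z_L$ be the visited pairs. Then*
$$\mathrm{TV}(\mathbb P,\mathbb P')^2\le4\,\mathbb E_{\mathbb P}\sum_k\mathrm H^2\big(P(\cdot|z_k),P'_k(\cdot|z_k)\big).$$

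*Proof.* Let $f(y)=\max\{0,1-y\}^2$. For one transition $s\sim P$, put $\varrho=\sqrt{P'(s)/P(s)}$. Then $\mathbb E\varrho^2\le1$ and $\mathbb E\varrho=1-\mathrm H^2/2$. For $y\in[0,1]$,
$$\mathbb Ef(y\varrho)\le\mathbb E(1-y\varrho)^2\le f(y)+\mathrm H^2.$$
For $y>1$, the bound $\mathbb Ef(y\varrho)\le f(y)+\mathrm H^2$ still holds, because $f(y\varrho)\le f(\varrho)$.

Let $\Lambda$ be the product of these ratios along the episode. Iterating gives $\mathbb Ef(\Lambda)\le\mathbb E\sum_k\mathrm H^2$. Finally,
$$\mathrm{TV}(\mathbb P,\mathbb P')=\mathbb E\max\{0,1-\Lambda^2\}\le2\sqrt{\mathbb Ef(\Lambda)}.\qquad∎$$

**Proof of Theorem 5.2.** We prove the bound $\widetilde{\mathcal O}(G^{1/3}(DT)^{2/3})+\gamma$. It is trivial if $G\ge T$ or $D^2\ge T$, so assume otherwise.

On $\mathcal E$, the true parameters lie in the intervals. By Lemma D.3, program (1) is feasible, and its solution in episode $e$ satisfies
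$$\widetilde J_e(\bar r)\ge L\,\mathrm{OPT}-D,\qquad\widetilde J_e(\underline g_i)\le L\alpha_i+D.\tag{7}$$

Let $\mathbb P$ and $\widetilde{\mathbb P}$ be the true and optimistic laws of the episode under $\pi_e$. Let $\mathbb P'$ use the optimistic kernel at known pairs and the true kernel elsewhere. The laws $\mathbb P'$ and $\widetilde{\mathbb P}$ agree on trajectories that avoid unknown pairs, and the other trajectories have $\mathbb P$-probability at most $\phi_e$. Writing TV as the sum of the positive parts of $\mathbb P-\widetilde{\mathbb P}$ and applying Lemma D.5,
$$\mathrm{TV}(\mathbb P,\widetilde{\mathbb P})\le\phi_e+\mathrm{TV}(\mathbb P,\mathbb P')\le\phi_e+2\sqrt{S\psi_e}.$$
Consequently,
$$|\widetilde J_e(\bar r)-J^{\pi_e}(r)|\le L\,\mathrm{TV}(\mathbb P,\widetilde{\mathbb P})+\phi_e+2\sqrt{L\psi_e}\le2L\phi_e+4L\sqrt{S\psi_e}.$$
The same bound holds for $|\widetilde J_e(\underline g_i)-J^{\pi_e}(g_i)|$.

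By Lemma D.4 and the Cauchy–Schwarz inequality, these errors sum to $\widetilde{\mathcal O}(GL^2+\sqrt{GLT})$. By the maximal Azuma inequality, the realized sums of $r$ and $g_i$ over any initial set of episodes differ from the sums of their conditional means by $\mathcal O(\sqrt{LT\iota})$.

At most $\gamma+9D\iota E+L$ of the first $T$ rounds lie outside completed episodes. Together with (7), this gives
$$\max\{R_T,V_T\}\le\gamma+\widetilde{\mathcal O}\Big(\frac{DT}L+GL^2+\sqrt{GLT}\Big).$$
With the stated $L$, each of the three terms is $\mathcal O(G^{1/3}(DT)^{2/3})$. ∎

**Proof of Theorem 5.4.** We prove the bound $\widetilde{\mathcal O}(D\sqrt{GT})+\gamma$, and may assume $G<T$.

Let $\widetilde V_k$ be the value functions of the backward induction, with $\widetilde V_{L+1}=0$. On $\mathcal E$, each has span at most $D$, by the argument of Jaksch et al. (2010). Indeed, the true kernel is allowed, so from any state the planner can reach any other in at most $D$ expected steps. It then imitates the optimal plan from that state, losing at most one unit of reward per step of delay.

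Index the pairs of an episode as $z_0=\bot,z_1,\dots,z_L$, and let $s_{k+1}$ be the state that follows $z_k$. Telescoping the Bellman equations gives
$$\begin{aligned}\widetilde J_e(\bar r)-\sum_{k=1}^Lr(z_k)={}&\sum_{k=1}^L(\bar r-r)(z_k)+\sum_{k=0}^L(\widetilde P_k-P)(\cdot|z_k)^\top\widetilde V_{k+1}\\&+\sum_{k=0}^L\big[P(\cdot|z_k)^\top\widetilde V_{k+1}-\widetilde V_{k+1}(s_{k+1})\big].\end{aligned}$$

The first two sums total at most $2D\phi_e+3D\sqrt{S(L+1)\psi_e}$, with $\phi_e,\psi_e$ computed from actual counts. By Lemma D.4, they contribute $\widetilde{\mathcal O}(DGL+D\sqrt{GT})$ over all episodes.

The terms of the last sum are martingale differences. They are bounded by $D$ as long as the intervals contain the true parameters, so they contribute $\mathcal O(D\sqrt{T\iota})$.

Using (7) and counting the remaining rounds as before,
$$R_T\le\gamma+\widetilde{\mathcal O}\big(DT/L+DGL+D\sqrt{GT}\big).$$
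Substitute $L$, and note that $\Gamma=(SK)^2$ when $m=0$. ∎

**Proof of Corollary 5.5.** Let $\epsilon=B/T$. The mixture $(1-\epsilon/\lambda)q^\star+(\epsilon/\lambda)q^\diamond$ satisfies the tightened constraints and has reward at least $\mathrm{OPT}-\epsilon/\lambda$. Theorem 5.2, applied to the tightened instance, gives $V_T=0$ and $R_T\le B+B/\lambda\le2B/\lambda$. ∎

### D.4 Necessity of the Burn-In

**Proof of Proposition 5.6.** We use two copies of the standard combination lock. The states are an initial state, a goal, and $(i,j)$ for $i\in\{1,2\}$ and $j\in[n]$. Lock $i$ has a code $c_i\in[K]^n$. The transitions are as follows.

- From the initial state, every action leads to $(1,1)$ or $(2,1)$ with equal probability.
- At $(i,j)$, action $c_i(j)$ leads to $(i,j+1)$, or to the goal if $j=n$. Every other action leads to $(i,1)$.
- At the goal, action 1 stays and earns reward 1. Every other action leads to the initial state.

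All other rewards are zero. Thus $\mathrm{OPT}=1$, and the diameter is at most $3n+3\le2S$. A run that does not reach the goal has $R_T=T$.

Suppose that, for all codes, a run reaches the goal by round $T$ with probability at least $1-\delta$. Draw $c_1,c_2$ independently and uniformly. Let $\mathcal B$ be the event that the two runs first enter different locks, select identical strategies, and at least one of them reaches the goal by round $T$. Then
$$\mathbb P(\mathcal B)\ge\tfrac12-\rho-\delta>\tfrac18.$$

On $\mathcal B$, let $t$ be the first round at which some run is at the goal, and let $i$ be that run's lock. Through round $t-1$, the other run has seen only lock $3-i$. Its strategies therefore form a prefix of a sequence determined by $\xi$ and $c_{3-i}$.

Since the strategies of the two runs coincide, $c_i$ equals the list of actions that this sequence and $\xi$ prescribe at $(i,1),\dots,(i,n)$ in rounds $t-n,\dots,t-1$. Given $\xi$ and $c_{3-i}$, at most $T$ codes have this form.

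The event that the runs enter different locks has probability $1/2$, independently of $\xi,c_1,c_2$. A union bound over $i$ gives
$$\mathbb P(\mathcal B)\le\frac12\cdot\frac{2T}{K^n}\le\frac18,$$
a contradiction. ∎
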